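# Admissible cones in the Jacobi theory for singular extremals

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobi type conditions of Dmitruk (2008) use two facts about a finite-faced cone. It meets every dense subspace densely, and the Euler–Jacobi equation detects where a Legendre form loses nonnegativity on it. We ask which closed convex cones share these properties. A nonzero cone in a Banach space has the first one exactly when it has interior points in a closed subspace of finite codimension that contains it. We prove this for reflexive spaces and spaces of density at most continuum, and for all Banach spaces under the generalized continuum hypothesis. A cone $K$ in a Hilbert space has the second property if $K+\mathbb Rw$ is closed for every $w\in K$. The converse holds when $K$ contains an infinite-dimensional subspace. For a circular terminal cone we construct problems with identical Jacobi fields in which a singular extremal loses optimality at any prescribed point beyond the closest conjugate point.

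**Keywords:** singular extremal, Goh transformation, convex cone, dense subspace, Legendre quadratic form, conjugate point

## 1. Extension of the cone of critical variations

### 1.1. The problem and the two steps of its analysis

Consider a problem linear in the control,

$$\dot x=f_0(t,x)+F(t,x)u,\qquad \eta(p)=0,\quad \varphi(p)\le0,\quad \varphi_0(p)\to\min,$$

where $p=(x(t_0),x(t_1))$, and a totally singular extremal with unique Lagrange multipliers. Under the symmetry condition of Goh (1966), the substitution $\bar x=\xi+Fy$, $\dot y=\bar u$ brings the second variation to the form

$$\Omega=G(\xi(t_0),\xi(t_1),h)+\int_{t_0}^{t_1}\big[(Q\xi,\xi)+2(P\xi,y)+(Ry,y)\big]dt,\qquad \dot\xi=A\xi+By, \tag{1}$$

where $G$ is a finite-dimensional quadratic form. This functional is continuous on the Hilbert space $\mathbb R^n\times L_2^r\times\mathbb R^r$ of triples $(\xi(t_0),y,h)$. The original variations fill only the dense subspace

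$$L_G=\{(\xi(t_0),y,h):\ y \text{ is Lipschitz},\ y(t_0)=0,\ y(t_1)=h\}.$$

The linearized constraints define a cone $K$ that is *finite-faced*, i.e. given by finitely many continuous linear inequalities. The sign of $\Omega$ is determined in Dmitruk (2008) in two steps.

The first step replaces $K\cap L_G$ by $K$. It is justified by Lemma 1 of that paper, which says that every finite-faced cone $C$ in a locally convex space has the following property.

**(D)** *For every dense subspace $L$, the set $C\cap L$ is dense in $C$.*

The second step assumes that $R(t)$ is uniformly positive and expands the time interval. The form may stay nonnegative for a while after the closest conjugate point. The end of this stretch, the farthest conjugate point, is recognized by a solution of the Euler–Jacobi equation that cannot be continued by the zero control. We call the validity of this criterion property (H), and define it precisely in Section 2.1. It was established by Hestenes (1951) for subspaces and by Dmitruk (1982) for finite-faced cones.

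Curved conic constraints at the endpoints, and pointwise constraints, lead to cones that are not finite-faced. Our aim is to find how far each step extends. Throughout, *cone* means closed convex cone, and we study only the linear-quadratic stage of the analysis.

Theorem 1 describes the cones with property (D) in Banach spaces that are reflexive or of density at most continuum. These include $L_2$, $L_\infty$ and the space of measures on an interval. Theorem 2 shows that, for all other nonzero cones in the space of (1), a generic small deformation removes every nonzero element of $L_G$. Theorem 3 gives a sufficient condition for (H), which is also necessary for cones containing an infinite-dimensional subspace. Some cones with infinitely many faces turn out to admit both steps, whereas a terminal cone admits both only if it is polyhedral.

The lemma on denseness is related to the approximation theorem of Yamabe (1950), and is a working tool in second order theory (see, e.g., Aronna et al., 2012, Lemma 2.4). In separable spaces its converse can be obtained by a category argument and may well be known. The main work in Theorem 1 lies in the nonseparable case. Two devices used there are borrowed: almost biorthogonal systems (Johnson, Rosenthal, 1972), and the dominating cardinal in the construction of subspaces (cf. Saxon, Sánchez Ruiz, 1996). Theorem 2 is akin to von Neumann's theorem on disjoint operator ranges (see Fillmore, Williams, 1971).

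The condition in Theorem 3 is one of the known notions of polyhedrality (Klee, 1959; cf. Fonf, Veselý, 2004). The compactness argument for Legendre forms is standard (Hestenes, 1951; Bonnans, Shapiro, 2000). We know of no earlier extension of (H) beyond finite-faced cones, and of no converse.

### 1.2. The converse of the lemma on denseness

Introduce the following condition on a cone $C$.

**(F)** *The linear span of $C$ is closed and has finite codimension, and $C$ has interior points relative to it.*

We write $\mathfrak c$ for the cardinality of the continuum and GCH for the generalized continuum hypothesis.

**THEOREM 1** *Let $C$ be a nonzero cone in a space $X$.*

*a) If $X$ is locally convex, then (F) implies (D).*

*b) Let $X$ be a Banach space that is reflexive or has a dense subset of cardinality at most $\mathfrak c$. Then (D) implies (F). Under GCH this is true in every Banach space.*

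Part a) is a short consequence of Dmitruk's lemma. The subspace $Y=\operatorname{span}C$ is a finite-faced cone, so $L\cap Y$ is dense in $Y$. Hence $L$ meets the relative interior of $C$ densely, and the relative interior is dense in $C$.

We begin part b) with a reduction. Suppose that $Y=\operatorname{span}C$ is not closed or has infinite codimension. Then some discontinuous linear functional $g$ vanishes on $Y$. In the first case, take one that vanishes on $Y$ but not on $\overline Y$. In the second, take a discontinuous functional on $X/Y$. Choose $f\in X^*$ that does not vanish identically on $C$. The subspace $L=\ker(f+g)$ is dense and $C\cap L\subset\ker f$, so (D) fails.

Thus we may assume that $Y$ is closed and has a finite-dimensional complement $Y'$. If $L$ is dense in $Y$, then $L+Y'$ is dense in $X$ and has the same intersection with $C$. So we may replace $X$ by $Y$. It remains to disprove (D) for a cone with empty interior and dense span.

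### 1.3. Functionals nonnegative on a cone without interior

Put $C^*=\{g\in X^*: g\ge0\text{ on }C\}$. We use two standard facts (see Fabian et al., 2011). In a reflexive space, a point of the weak closure of a bounded set is the weak limit of a sequence from that set. An infinite-dimensional Banach space has algebraic dimension at least $\mathfrak c$.

**Lemma 1** *Let a cone $C$ in a Banach space $X$ have empty interior and dense span. Then at least one of the following holds.*

*I) $C^*$ contains a sequence of unit vectors converging weakly\* to zero.*

*II) There are a regular uncountable cardinal $\theta$ and decreasing sets $N_\alpha\subset C^*$, $\alpha<\theta$, each spanning an infinite-dimensional space, such that every $x\in X$ is annihilated by some $N_\alpha$.*

*If $X$ is reflexive, then I) holds.*

*Proof.* Each $e\in C$ is a limit of points outside $C$. Separating these points from $C$, we get

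$$\inf\{g(e):\ g\in C^*,\ \|g\|=1\}=0. \tag{2}$$

Applying (2) to finite sums of elements of $C$, we see that zero lies in the weak\* closure of the unit vectors of $C^*$. This settles the reflexive case.

For $\Gamma\subset C$ put $N(\Gamma)=\{g\in C^*:g|_\Gamma=0\}$. Since $N(C)=\{0\}$, we can choose $\Gamma$ of the least cardinality $\kappa$ with $N(\Gamma)=\{0\}$.

Suppose that $\Gamma$ is at most countable. The sum $e$ of a convergent series of positive multiples of its elements satisfies $N(\{e\})=\{0\}$. By (2), there are unit $g_m\in C^*$ with $g_m(e)\to0$. All their weak\* cluster points lie in $N(\{e\})$, so I) holds.

Now let $\kappa$ be uncountable, with cofinality $\theta$. Write $\Gamma$ as an increasing union of sets $\Gamma_\alpha$, $\alpha<\theta$, of cardinality less than $\kappa$, and put $N_\alpha=N(\Gamma_\alpha)$. The span of $N_\alpha$ is infinite-dimensional. Otherwise we could reduce $N_\alpha$ to zero by adding finitely many points of $C$ to $\Gamma_\alpha$, contrary to the choice of $\kappa$.

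The weakly\* compact sets $\{g\in N_\alpha:\|g\|\le1\}$ decrease to $\{0\}$. Therefore, for every $x$, the number

$$\sup\{|g(x)|:\ g\in N_\alpha,\ \|g\|\le1\}$$

decreases to zero as $\alpha$ grows. If $\theta$ is countable, unit vectors chosen from the sets $N_\alpha$ give I). If $\theta$ is uncountable, this number is eventually equal to zero, which gives II). ∎

### 1.4. Construction of the dense subspace

Both cases are treated by the same device. We perturb the points of a dense set level by level, so that the perturbation of the highest level takes any linear combination out of the cone.

**Lemma 2** *Let $\theta$ be an infinite cardinal, and let $X_\alpha$, $Y_\alpha$, $\alpha<\theta$, be subspaces of a Banach space $X$ such that:*

*(i) the $X_\alpha$ increase, their union is $X$, and $Y_\beta\subset X_\alpha$ for $\beta<\alpha$;*

*(ii) $\dim Y_\alpha\ge\mathfrak c$, and $x+y\notin C$ whenever $x\in X_\alpha$ and $0\ne y\in Y_\alpha$;*

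*(iii) for some subspace $Z\subset X_0$ and some set $D$ of cardinality at most $\max(\mathfrak c,\theta)$, the set $D+Z$ is dense.*

*Then there is a dense subspace $L$ with $C\cap L\subset Z$.*

*Proof.* To each pair $i=(d,j)\in D\times\mathbb N$ assign a level $\alpha(i)$ with $d\in X_{\alpha(i)}$, so that no level is used more than $\mathfrak c$ times. If there are at most $\mathfrak c$ pairs, any assignment will do. Otherwise there are at most $\theta$ pairs, and distinct levels can be chosen by transfinite recursion, because every final segment of $\theta$ has cardinality $\theta$.

Choose $y_i\in Y_{\alpha(i)}$ with $\|y_i\|<1/j$, linearly independent within each level. The subspace

$$L=Z+\operatorname{span}\{d+y_i:\ i=(d,j)\}$$

is dense. Take an element of $L\setminus Z$, and let $\alpha$ be the highest level that occurs in its representation with a nonzero coefficient. By (i), this element equals $x+y$ with $x\in X_\alpha$ and $0\ne y\in Y_\alpha$. By (ii), it does not belong to $C$. ∎

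*Proof of Theorem 1 b).* Let $C$ have empty interior and dense span. It suffices to satisfy the assumptions of Lemma 2 with a proper closed subspace $Z$, since such a subspace cannot contain $C$.

*Case I.* Passing to a subsequence of the weakly\* null unit functionals $g_m\in C^*$, we find vectors $x_m$ such that

$$\|x_m\|\le3,\quad g_m(x_m)=1,\quad g_m(x_l)=0\ \ (l>m),\quad |g_m(x_l)|\le4^{-m}\ \ (l<m). \tag{3}$$

Indeed, suppose that $m-1$ pairs have been chosen. Remote terms of the sequence are as small as we wish at $x_1,\dots,x_{m-1}$. By weak\* lower semicontinuity of the norm, their distance from $\operatorname{span}\{g_1,\dots,g_{m-1}\}$ has lower limit at least $1/2$. This distance is the norm of the restriction to the common kernel of $g_1,\dots,g_{m-1}$, so $g_m$ and $x_m$ can be chosen.

For $\phi:\mathbb N\to\mathbb N$ define the subspace

$$X(\phi)=\Big\{x:\ \sup_{m\ge\phi(k)}|g_m(x)|=O(4^{-k})\Big\}.$$

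Every $x$ belongs to some $X(\phi)$, and $X(\phi)\subset X(\phi')$ if eventually $\phi\le\phi'$.

Let $n:\mathbb N\to\mathbb N$ satisfy $n(k+1)\ge n(k)+2$. Denote by $Y(n)$ the linear span of the vectors

$$y_t=\sum_{k\ge1}t^k\big(x_{n(k)}-x_{n(k)+1}\big),\qquad \tfrac14<t<\tfrac12 .$$

By (3),

$$g_{n(k)}(y_t)=t^k+O(4^{-k}),\qquad g_{n(k)+1}(y_t)=-t^k+O(4^{-k}), \tag{4}$$

and $|g_m(y_t)|\le3\cdot4^{-k}$ for $m\ge n(2k)$. Thus the $y_t$ are linearly independent, and $Y(n)\subset X(\hat n)$, where $\hat n(k)=n(2k)$.

Let $\theta$ be the least cardinality of a family of functions $\mathbb N\to\mathbb N$ such that every function is eventually majorized by one of its members. This cardinal is uncountable. Fix such a family $\{\phi_\alpha\}_{\alpha<\theta}$.

We choose sequences $n_\alpha$ recursively. Let $\mathcal F_\alpha$ consist of all finite maxima of the functions $\phi_\beta$, $\beta\le\alpha$, and $\hat n_\beta$, $\beta<\alpha$. Its cardinality is less than $\theta$. Hence there is a sequence $n_\alpha$ with gaps at least 2 such that

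$$\text{for every }\phi\in\mathcal F_\alpha,\quad n_\alpha(k)\ge\phi(k)\ \text{ for infinitely many }k. \tag{5}$$

Put

$$X_\alpha=\bigcup_{\phi\in\mathcal F_\alpha}X(\phi),\qquad Y_\alpha=Y(n_\alpha),\qquad Z=\bigcap_m\ker g_m .$$

Condition (i) holds by construction. Condition (iii) holds because $X/Z$ embeds in $\mathbb R^{\mathbb N}$.

To check (ii), take $x\in X_\alpha$ and $0\ne y\in Y_\alpha$. Let $c\,y_t$ be the nonzero term of $y$ with the largest $t$. By (4) and (5), along an infinite set of indices $k$,

$$g_{n_\alpha(k)}(x+y)\sim c\,t^k,\qquad g_{n_\alpha(k)+1}(x+y)\sim-c\,t^k .$$

One of these values is negative, so $x+y\notin C$. Note that no restriction on $X$ was used in this case.

*Case II.* For each $\alpha$ choose linearly independent unit functionals $g_{\alpha m}\in N_\alpha$, $m\in\mathbb N$, and a closed separable subspace $V_\alpha$ on which they remain independent. Put $h_\alpha=\sum_m2^{-m}g_{\alpha m}$. Let $Y_\alpha$ be an algebraic complement of $V_\alpha\cap\bigcap_m\ker g_{\alpha m}$ in $V_\alpha\cap\ker h_\alpha$.

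The space $Y_\alpha$ is algebraically isomorphic to an infinite-dimensional Banach space, so $\dim Y_\alpha\ge\mathfrak c$. For $0\ne y\in Y_\alpha$, the numbers $g_{\alpha m}(y)$ are not all zero, while their weighted sum is zero. So one of them is negative.

Since $\theta$ is regular and uncountable, each $V_\beta$ is annihilated by some $N_\alpha$. Passing to a cofinal set of indices, we may assume that this is so whenever $\beta<\alpha$. Put

$$X_\alpha=\bigcap_{\beta\ge\alpha}\bigcap_m\ker g_{\beta m},\qquad Z=X_0.$$

Then (i) and (ii) hold.

Condition (iii) is immediate if $X$ has a dense subset of cardinality at most $\mathfrak c$. In general, a class in $X/Z$ is determined by the numbers $g_{\beta m}(x)$, which vanish for all large $\beta$. Under GCH there are at most $\sum_{\alpha<\theta}2^{|\alpha|+\aleph_0}=\theta$ such families of numbers, so (iii) holds again. Reflexive spaces are covered by Case I. ∎

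**REMARK 1** *GCH is used only in the last paragraph. We do not know whether it can be removed for nonreflexive spaces of density greater than $\mathfrak c$.*

### 1.5. The Goh subspace

A cone without property (D) may still meet a particular subspace densely. The next result shows that for $L_G$ this is an unstable coincidence. By the Arzelà–Ascoli theorem, $L_G$ is a countable union of compact sets.

**THEOREM 2** *Let $C$ be a cone in a separable Hilbert space that does not satisfy (F). Let $L$ be a subspace that is a countable union of compact sets. Then the invertible operators $S$ with $(S^{-1}C)\cap L=\{0\}$ form a dense $G_\delta$ set among all invertible operators, in the operator norm.*

*Proof.* There are unit vectors $g_m\in C^*$ converging weakly to zero. If the closed span of $C$ has infinite codimension, take an orthonormal sequence in $C^\perp$. Otherwise $C$ has empty interior in its closed span, and Lemma 1 applies.

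The set $L\setminus\{0\}$ is a countable union of compact sets $\mathcal Q$. For each of them, the operators with $S\mathcal Q\cap C=\emptyset$ form an open set. By the Baire theorem, it suffices to show that this set is dense.

Choose unit vectors $f_1,\dots,f_l$ and $\delta>0$ such that $\max_j|(q,f_j)|\ge\delta$ on $\mathcal Q$. Fix $S$ and $\varepsilon,\eta>0$. From the sequence $g_m$ select $2l$ vectors $g_j^\pm$ whose scalar products with each other and with all points of $S\mathcal Q$ are at most $\eta$ in modulus. Put

$$S'q=Sq+\varepsilon\sum_j(q,f_j)(g_j^+-g_j^-).$$

Then $\|S'-S\|\le2l\varepsilon$, and $(g_j^\pm,S'q)=\pm\varepsilon(q,f_j)+O(\eta)$ uniformly on $\mathcal Q$. If $\eta$ is small enough for the given $\varepsilon$, then for every $q\in\mathcal Q$ one of these numbers is negative. Hence $S'q\notin C$. ∎

Thus, in the space of (1), a nonzero cone behaves in one of two opposite ways. If (F) holds, the first step is correct for every invertible linear image of the cone. If (F) fails, a generic image contains no nonzero original variation at all.

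## 2. The farthest conjugate point on a convex cone

### 2.1. The Hestenes scheme on a cone

Let $H$ be a Hilbert space, and let $\Omega$ be a *Legendre form* on it, i.e. the sum of a positive definite form and a weakly continuous one. The form (1) is of this kind when $R(t)$ is uniformly positive. We write $\Omega(\cdot,\cdot)$ for the symmetric bilinear form.

We need the following fact:

$$z_k\rightharpoonup z,\quad \Omega(z_k)\le0\le\Omega(z)\quad\Longrightarrow\quad z_k\to z,\quad \Omega(z)=0. \tag{6}$$

Indeed, $\limsup\Omega(z_k-z)\le-\Omega(z)\le0$, while the weakly continuous part of $\Omega(z_k-z)$ tends to zero.

Let $H_s$, $0\le s\le T$, be increasing closed subspaces that depend continuously on $s$:

$$H_s=\bigcap_{s'>s}H_{s'}\quad(s<T),\qquad H_s=\overline{\bigcup_{s'<s}H_{s'}}\quad(s>0).$$

For a cone $K\subset H$ put $K_s=K\cap H_s$. A point $w\in K_s$ is *stationary on $K_s$* if $\Omega(w,v-w)\ge0$ for all $v\in K_s$. Equivalently,

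$$\Omega(w)=0,\qquad \Omega(w,v)\ge0\quad\text{for all }v\in K_s. \tag{7}$$

This is the abstract Euler–Jacobi equation, together with its transversality conditions. If $\Omega\ge0$ on $K_s$, its solutions are exactly the zeros of $\Omega$ in $K_s$.

The property of $K$ used in the second step is the following.

**(H)** *For every Legendre form $\Omega$, every family $H_s$ and every $\sigma<T$: if $\Omega\ge0$ on $K_\sigma$, and each zero of $\Omega$ in $K_\sigma$ is stationary on $K_s$ for some $s>\sigma$, then $\Omega\ge0$ on $K_s$ for some $s>\sigma$.*

In the assumption, $s$ may depend on the zero. The converse implication is trivial. So, if there is a last value $s^{**}<T$ for which $\Omega\ge0$ on $K_s$, property (H) identifies it as the first value at which some zero ceases to be stationary.

**THEOREM 3** *Let $K$ be a cone in a Hilbert space.*

*a) If*

$$K+\mathbb Rw\ \text{ is closed for every }w\in K, \tag{8}$$

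*then $K$ has property (H).*

*b) Suppose that $K$ contains an infinite-dimensional subspace and (8) fails. Then (H) fails. Moreover, $\Omega$ and $H_s$ can be chosen so that $\Omega\ge0$ on $K_0$, all zeros of $\Omega$ in $K_0$ are stationary on every $K_s$, and $\Omega$ takes negative values on every $K_s$ with $s>0$.*

Some assumption of the kind made in b) is needed. If $K$ is finite-dimensional, then $K_s=K_\sigma$ for $s>\sigma$ close to $\sigma$, and (H) is trivial. The assumption holds for all cones defined by terminal constraints.

### 2.2. Sufficiency of the condition

The idea is to expand a sequence of negative vectors in zeros of $\Omega$, with coefficients of decreasing orders of magnitude. Condition (8) keeps every term of this expansion inside the cone.

*Proof of Theorem 3 a).* If $w_1,\dots,w_j\in K$, then

$$K+\operatorname{span}\{w_1,\dots,w_j\}=K-\mathbb R_+(w_1+\dots+w_j), \tag{9}$$

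and this set is closed by (8).

Suppose that the assumptions in (H) hold, but there are $s_k\downarrow\sigma$ and $x_k\in K_{s_k}$ with $\Omega(x_k)<0$. We construct linearly independent vectors $w_1,w_2,\ldots\in K_\sigma$ with the following two properties for each $j$:

- $\Omega$ vanishes identically on $E_j=\operatorname{span}\{w_1,\dots,w_j\}$;
- along a subsequence,

$$x_k=\sum_{i\le j}c_{ik}w_i+r_k,\qquad c_{ik}>0,\qquad r_k\perp E_j,\qquad |r_k|=o\big(\min_i c_{ik}\big). \tag{10}$$

For $j=0$ we put $E_0=\{0\}$ and $r_k=x_k$, and there are no conditions on coefficients.

Suppose that step $j$ has been made. Each $w_i$ is a zero of $\Omega$ in $K_\sigma$, so it is stationary on $K_{s_k}$ for large $k$. Hence

$$\Omega(w_i,r_k)=\Omega(w_i,x_k)\ge0,\qquad 0>\Omega(x_k)=2\sum_{i\le j}c_{ik}\,\Omega(w_i,r_k)+\Omega(r_k).$$

It follows that $\Omega(r_k)<0$, so $r_k\ne0$, and that

$$0\le\Omega(w_i,r_k)\le \mathrm{const}\cdot|r_k|^2/c_{ik}=o(|r_k|).$$

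Pass to a subsequence along which $z_k=r_k/|r_k|$ converges weakly to some $z$. Then $z\perp E_j$, and $\Omega(w_i,z)=0$ for $i\le j$.

We have $z_k\in(K+E_j)\cap H_{s_k}$. The convex set $K+E_j$ is closed, hence weakly closed, so $z\in(K+E_j)\cap H_\sigma$. By (9),

$$z=w_{j+1}-\lambda(w_1+\dots+w_j)\qquad\text{with }\ w_{j+1}\in K_\sigma,\ \lambda\ge0 .$$

Therefore $\Omega(z)=\Omega(w_{j+1})\ge0$. By (6), $z_k\to z$ strongly, $|z|=1$ and $\Omega(z)=0$. Thus $\Omega$ vanishes on $E_{j+1}=E_j\oplus\mathbb Rz$.

Put $d_k=(r_k,z)$, so that $d_k\sim|r_k|$. Then

$$x_k=\sum_{i\le j}(c_{ik}-\lambda d_k)\,w_i+d_kw_{j+1}+(r_k-d_kz).$$

For large $k$, all coefficients here are at least $d_k>0$. The last term is orthogonal to $E_{j+1}$ and is $o(d_k)$. This is (10) for $j+1$.

The construction never stops. The vectors $z$ obtained at its successive steps form an orthonormal sequence of zeros of $\Omega$. This sequence converges to zero weakly but not strongly, which contradicts (6). ∎

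### 2.3. Necessity of the condition

*Proof of Theorem 3 b).* Choose a closed separable infinite-dimensional subspace of $K$, and identify it with $L_2[0,1]$. Let $X$ be its orthogonal complement, and put $M=K\cap X$. Then $K=M\oplus L_2[0,1]$, and we write elements of $H$ as pairs $(x,v)$.

Since (8) fails, there is $w\in M$ for which $\mathcal R=M+\mathbb Rw$ is not closed. Denote its closure by $\mathcal T$. We distinguish two cases.

*Case 1: there is $z\in\mathcal T$ with $z\notin\mathcal R$ and $-z\notin\mathcal R$.* Put $E=\operatorname{span}\{w,z\}$. Then $M\cap E\subset\mathbb Rw$. Take a continuous linear functional $a$ with $a(w)=0$ and $a(z)=1$, and define

$$H_s=X\oplus L_2[0,s],\qquad \Omega(x,v)=\operatorname{dist}^2(x,E)+\int_0^1v^2dt+2a(x)\int_0^1v\,dt .$$

This is a Legendre form, because it differs from the squared norm by a form of finite rank. It is nonnegative on $K_0$. Its zeros there are multiples of $(w,0)$, and $\Omega((w,0),\cdot)=0$. So they are stationary on every $K_s$.

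Fix $s>0$. Since $z\in\mathcal T$, there are $x\in M$ and $\lambda\in\mathbb R$ with $x-\lambda w$ arbitrarily close to $z$. Then $\operatorname{dist}(x,E)$ is close to 0 and $a(x)$ is close to 1. For $v=-a(x)\mathbf 1_{[0,s]}$ we obtain

$$\Omega(x,v)=\operatorname{dist}^2(x,E)-s\,a(x)^2<0.$$

*Case 2: $-z\in\mathcal R$ for every $z\in\mathcal T\setminus\mathcal R$.* Then $\mathcal T\setminus\mathcal R$ lies in the subspace $\Lambda=\mathcal T\cap(-\mathcal T)$.

We claim that $\mathcal T\ne\Lambda$. Otherwise the Banach space $\mathcal T=\mathcal R\cup(-\mathcal R)$ is the union of the closed sets $\pm(M-mw)$, $m\in\mathbb N$. By the Baire theorem, $\mathcal R$ then has interior points in $\mathcal T$. But a dense convex set with interior points is the whole space, whereas $\mathcal R\ne\mathcal T$.

Take $z\in\mathcal T\setminus\mathcal R$ and $\rho\in\mathcal T\setminus\Lambda$. The vectors $w,z,\rho$ are linearly independent; let $V$ be their span. Let $a$ and $b$ be continuous linear functionals that give the coordinates along $z$ and $\rho$ on $V$. Then:

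- $b\ge0$ on $M\cap V$, since $w,z\in\Lambda$ and $-\rho\notin\mathcal T$;
- $a\le0$ on $M\cap V\cap\ker b$, since $z\notin\mathcal R$;
- for every $\varepsilon>0$ there is $x_\varepsilon\in M\cap V$ with $a(x_\varepsilon)=1$ and $b(x_\varepsilon)=\varepsilon$, since $z+\varepsilon\rho\in\mathcal T\setminus\Lambda\subset\mathcal R$.

Define

$$H_s=\Big\{(x,v)\in V\oplus L_2[0,s]:\ \int_0^1v\,dt=b(x)\Big\},$$

$$\Omega(x,v)=\operatorname{dist}^2(x,V)+\int_0^1v^2dt-a(x)b(x).$$

The family is continuous. For continuity from the left, truncate $v$ and restore its integral by a small correction. Again $\Omega$ is a Legendre form.

On $K_0$ we have $v=0$ and $b(x)=0$, so $\Omega$ vanishes there. For $(x,0)\in K_0$ and $(x',v')\in K_s$,

$$\Omega\big((x,0),(x',v')\big)=-\tfrac12\,a(x)\,b(x')\ge0 .$$

So all points of $K_0$ are stationary on every $K_s$. However, for $0<\varepsilon<s$ the pair $(x_\varepsilon,(\varepsilon/s)\mathbf 1_{[0,s]})$ belongs to $K_s$, and $\Omega$ takes the value $\varepsilon^2/s-\varepsilon<0$ on it. ∎

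### 2.4. Cones that admit both steps

**COROLLARY 1** *Let $H$ be a separable infinite-dimensional Hilbert space.*

*a) A cone $K\subset H$ containing an infinite-dimensional subspace has both properties (D) and (H) if and only if its span has finite codimension and (8) holds. The "if" part is true for every cone.*

*b) Let $K=\pi^{-1}(M)$, where $\pi:H\to\mathbb R^k$ is a continuous linear surjection and $M$ is a cone. Then (D) always holds, and (H) holds if and only if $M$ is polyhedral.*

*Proof.* a) By Theorems 1 and 3, it suffices to deduce from (8) that the span of $K$ is closed and that $K$ has interior points relative to it. Let $\{w_j\}$ be dense in the intersection of $K$ with the unit ball, and put $w=\sum2^{-j}w_j$. The closed cone $K+\mathbb Rw$ contains all $\pm w_j$, so it coincides with the closed span of $K$. It is contained in the span of $K$ and equals $\bigcup_m(K-mw)$. The Baire theorem completes the argument.

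b) Condition (F) is evident. Condition (8) for $K$ is equivalent to (8) for $M$. By Klee (1959), a closed convex cone $M\subset\mathbb R^k$ is polyhedral if and only if $M+\mathbb Rw$ is closed for every $w\in M$. ∎

**REMARK 2** *The class in a) is strictly wider than that of finite-faced cones. Let $\{e_j\}$ be an orthonormal basis in $L_2$, and let*

$$K=\{(y,h)\in L_2\times\mathbb R:\ |(y,e_j)|\le h\ \text{ for all }j\}.$$

*This cone has interior points. It contains no lines, so it is not finite-faced. At a nonzero point we have $h>0$ and $(y,e_j)\to0$, so only finitely many of the inequalities matter near that point. Hence (8) holds, and both steps are valid for $K$.*

**REMARK 3** *The pointwise constraint $y_1(t)\ge0$, with the other components free and $r\ge2$, destroys both properties. The cone has empty interior and spans the whole space. If $w$ has $y_1\equiv1$, then $K+\mathbb Rw$ consists of the elements with $y_1$ bounded below, and this set is not closed.*

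### 2.5. Jacobi fields that do not determine the loss of optimality

In Theorem 3 the form and the subspaces were chosen to suit the cone. We now show the failure of (H) in a singular problem, with the natural family of expanding intervals. It occurs in a strong form: even the knowledge of all solutions of the Euler–Jacobi equation, on all intervals, does not locate the farthest conjugate point.

**EXAMPLE 1** Fix $\tau\ge1$. Let $\chi$ be a smooth function on $(-\infty,0]$ that is positive for $t>-1$, vanishes for $t\le-1$, and has $\int\chi^2dt=1$. Put $\chi_\tau=\chi+\omega$, where $\omega$ is smooth, positive for $t<-\tau$, and zero for $t\ge-\tau$. On the interval $[-s,0]$ consider the problem

$$\dot y=u\in\mathbb R^3,\qquad \dot\xi_1=\chi\,y_1,\qquad \dot\xi_2=\chi_\tau\,y_2,\qquad \dot\xi_3=y_3,$$

$$y(-s)=\xi(-s)=0,\qquad \xi(0)\in M=\{\xi:\ \xi_1\ge0,\ \xi_3\ge0,\ \xi_2^2\le\xi_1\xi_3\},$$

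$$J=|y(0)|^2-\xi_1^2(0)-\xi_2^2(0)+\int_{-s}^0|y|^2dt\to\min .$$

The zero process is a totally singular extremal. The extended form is

$$\Omega(y,h)=|h|^2-\xi_1^2(0)-\xi_2^2(0)+\int_{-s}^0|y|^2dt ,$$

and the cone $K_s$ is given by $\xi(0)\in M$.

The strengthened Legendre condition holds, the form is positive definite in $h$, and the map $y\mapsto\xi(0)$ is onto for every $s>0$. The system for $\xi$ is not completely controllable, i.e. assumption A2 of Dmitruk (2008) fails. This is the situation for which criterion (H) is intended.

Put $\mu=\int_{-s}^0\chi^2dt$ and $\nu=\int_{-s}^0\chi_\tau^2dt$. For a given endpoint $\xi=\xi(0)$, the minimum of $\Omega$ is attained at

$$h=0,\qquad y=\big(\xi_1\chi/\mu,\ \xi_2\chi_\tau/\nu,\ \xi_3/s\big), \tag{11}$$

and equals

$$q_s(\xi)=(\mu^{-1}-1)\,\xi_1^2+(\nu^{-1}-1)\,\xi_2^2+\xi_3^2/s .$$

There are three ranges of $s$.

- For $s<1$ we have $\mu=\nu<1$, and $\Omega$ is positive definite.
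- For $1\le s\le\tau$ we have $\mu=\nu=1$, and $\Omega\ge0$. The zero process is still a global minimum.
- For $s>\tau$ we have $\mu=1<\nu$, and $q_s(1,\varepsilon,\varepsilon^2)<0$ for small $\varepsilon\ne0$.

In the last range, Theorem 1 a) yields an admissible process with bounded control and $J<0$. By homogeneity, the zero process is then not even a weak minimum. Thus the closest conjugate point is $s^*=1$, and the farthest one is $s^{**}=\tau$.

Now let us solve (7). For $s<1$ the only solution is zero. Let $s\ge1$. Variations that preserve $\xi(0)$ show that a stationary point has the form (11). Then (7) becomes

$$q_s(\xi)=0,\qquad (\nu^{-1}-1)\,\xi_2\xi_2'+\xi_3\xi_3'/s\ge0\quad\text{for all }\xi'\in M .$$

Taking $\xi'=(1,\varepsilon,\varepsilon^2)$ with $\varepsilon\to\pm0$, we get $(\nu^{-1}-1)\xi_2=0$. The equality $q_s(\xi)=0$ then gives $\xi_3=0$, and the inclusion $\xi\in M$ gives $\xi_2=0$. Hence, for every $s\ge1$, the solutions are exactly

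$$h=0,\qquad y=(c\chi,\,0,\,0),\qquad c\ge0 .$$

Each of them continues by zero to all larger intervals, and the set of solutions does not depend on $\tau$. Yet optimality is lost at $s=\tau$, which is an arbitrary number in $[1,\infty)$.
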